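\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\tb}{\bar\theta}
\newcommand{\xb}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{On the Support Size Required by CoSaMP and Subspace Pursuit:\\ Matching Bounds in the Ackermann Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding recovers an $s^*$-sparse parameter at any condition number $\kappa$ once its support size is raised to $O(\kappa^2s^*)$. We ask how far the support size must be raised for CoSaMP and Subspace Pursuit, when it may be tuned to the instance. The answer is $A_{\Theta(\sqrt\kappa)}(s^*)$, where $A_d$ is the $d$-th function of the Ackermann hierarchy. For every $d$ we construct a single noiseless least squares problem, with condition number $O(d^2)$, on which both algorithms fail at every support size up to $A_d(s^*)$. The required size thus exceeds a tower of height $s^*$ at a constant condition number, and it has no primitive recursive bound in $\kappa$. Conversely, under restricted strong convexity and smoothness, some support size below $A_{\lceil75\sqrt\kappa\rceil}(s^*)$ always gives linear convergence up to a statistical error. For Subspace Pursuit this holds for general loss functions. The lower bound carries over to Gaussian linear models, where it makes both algorithms inconsistent.
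\end{abstract}

\section{Introduction}
Hard thresholding algorithms for sparse estimation were first analyzed under the restricted isometry property (RIP), which asks the loss to have a small condition number on sparse vectors. Correlated features violate this assumption however many samples are drawn. Jain, Tewari and Kar \cite{JTK} showed that the remedy is to let the iterates have more non-zeros than the target. If the target is $s^*$-sparse and the restricted condition number is $\kappa$, then iterative hard thresholding (IHT) succeeds with support size $s=O(\kappa^2s^*)$.

This trade-off is now well understood for several methods. The factor $\kappa^2$ is necessary for IHT and for orthogonal matching pursuit with replacement \cite{LB,AS21,AS22}. Other thresholding operators \cite{LB} and adaptive regularization \cite{AS21,AS22} reduce it to $\kappa$. Under a version of the Small-Set Expansion Hypothesis, no polynomial time method for sparse least squares attains a smaller power \cite{LMW}. All of these bounds are polynomial in $\kappa$.

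Two of the best known methods are missing from this picture: CoSaMP \cite{NT} and Subspace Pursuit (SP) \cite{DM}. Each has a single parameter $s$. An iteration adds $\ell$ coordinates to the support, minimizes the loss there, and prunes back to $s$ coordinates. SP uses $\ell=s$ and CoSaMP uses $\ell=2s$. We ask whether raising $s$ rescues these algorithms too, and how far it has to be raised.

\subsection{Limits of Existing Guarantees for Two-stage Methods}
CoSaMP and SP are named in \cite{JTK} as members of a family of two-stage methods. The theorem stated for that family \cite[Theorem 4]{JTK} assumes $s+\ell-s^*\ge4\kappa^2\ell$, which forces $\ell\le s/3$. It therefore concerns variants in which the pruning level grows while the expansion stays small. It does not apply to the published algorithms at any value of $s$.

The guarantees that we know for the published algorithms all assume RIP. Examples are $\delta_{3s}<0.4859$ for SP \cite{SXL} and $\delta_{4s}<0.5102$ for CoSaMP \cite{ZL}; see also \cite{JTD}. The closest work to ours is that of Shen and Li \cite{SL}, who analyze a form of CoSaMP with $s\ge s^*$. Their admissible isometry constant improves with $s/s^*$, but it tends to $1/3$. Failures of CoSaMP on strongly correlated data have been reported in experiments \cite{ZZX}. We know of no earlier upper bound on the required $s$ for large $\kappa$, and of no lower bound that is superpolynomial in $\kappa$.

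\subsection{Overview of Results}
We first show that no choice of $s$ is safe in advance. For every $s$, SP fails to recover some $4$-sparse vector from a noiseless problem with $\kappa\le50$ (Theorem~\ref{thm:fifty}).

In practice $s$ is tuned, so the more relevant quantity is the smallest $s$ that works on a given problem. Let $K(\kappa,s^*)$ be its worst-case value over noiseless least squares problems. For either algorithm, for $s^*\ge64$ and $\kappa$ above a universal constant, we prove
\begin{equation}\label{eq:main}
A_{\lfloor c\sqrt\kappa\rfloor}(s^*)\;<\;K(\kappa,s^*)\;\le\;A_{\lceil75\sqrt\kappa\rceil}(s^*),
\end{equation}
with $c>0$ universal. Here $A_1(n)=2n$, $A_2(n)=n2^n$, $A_3(n)$ exceeds a tower of $n$ twos, and each further function iterates the previous one. For IHT the condition number sets the coefficient of a linear function of $s^*$. For CoSaMP and SP it sets the level in the Ackermann hierarchy. The upper bound is independent of the dimension, needs only restricted curvature, and tolerates noise.

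Both bounds reflect one mechanism. Different subsets of a block of $n$ coordinates can direct the algorithm to $n$ or more different, and much larger, blocks. This can be nested to a depth of order $\sqrt\kappa$. The lower bound uses the resulting tree to hold a separate trap for every $s$. The upper bound rests on a regularity lemma for restricted minimizers, which shows that deeper nesting has no effect.

Some of the tools are borrowed. Our regularity lemma uses an energy increment with a growth function, as in strong graph regularity \cite{AFKS}, together with Nesterov's accelerated method \cite{Nes,BT}. Each branch of our tree resembles the chain in Nesterov's lower bound for gradient methods \cite{Nes}. Branching through orthogonal bipartitions is in the spirit of the lower bounds for graph and hypergraph regularity \cite{Gow,MS}.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} defines the algorithms and the hierarchy. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:stat} applies both to Gaussian linear models, and Section~\ref{sec:conc} discusses what remains open. The longer proofs are in the appendices.

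\section{Problem Setup and Notations}\label{sec:setup}
{\bf Sparse Estimation.} The goal is to estimate an $s^*$-sparse vector $\tb\in\R^p$, with support $S^*$, from a differentiable loss $f$. We write $\R^I$ for the vectors supported on $I$, $x_I$ for the projection of $x$ onto $\R^I$, and $\|\cdot\|$ for the Euclidean norm. The operator $P_s$ keeps $s$ entries of largest magnitude. A \emph{noiseless problem} is a loss $f(\theta)=\frac12(\theta-\tb)^TH(\theta-\tb)$ with $H\succ0$. This is least squares with design $H^{1/2}$, and its condition number is that of $H$.

\begin{definition}[RSC/RSS Property]
The loss $f$ satisfies restricted strong convexity and smoothness at level $K$, with parameters $(\alpha,L)$, if its restriction to $\R^I$ is $\alpha$-strongly convex and $L$-smooth whenever $|I|\le K$. We put $\kappa=L/\alpha$.
\end{definition}

\begin{algorithm}[t]
\caption{Two-stage Hard Thresholding}\label{alg}
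\begin{algorithmic}[1]
\STATE {\bf Input}: loss $f$, support size $s$, expansion size $\ell$
\STATE $\theta^1=0$
\FOR{$t=1,2,\dots$}
\STATE $T^t=$ indices of the $\ell$ largest entries of $|\nabla f(\theta^t)|$ (all indices if $p<\ell$)
\STATE $Z^t=\supp(\theta^t)\cup T^t$, \quad $\beta^t=\arg\min\{f(\beta):\beta\in\R^{Z^t}\}$, \quad $\tilde\theta^t=P_s(\beta^t)$
\STATE with refitting: $\theta^{t+1}=\arg\min\{f(\theta):\supp(\theta)\subseteq\supp(\tilde\theta^t)\}$
\STATE without refitting: $\theta^{t+1}=\tilde\theta^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent{\bf The Algorithms.} SP is Algorithm~\ref{alg} with $\ell=s$ and refitting. CoSaMP has $\ell=2s$ and no refitting. A \emph{run at level $s$} is an execution of either variant, with any $\ell\in[s,2s]$ and any tie-breaking. This includes \cite[Algorithm 2]{JTK} for such $\ell$, since after refitting the gradient vanishes on the current support. Our lower bounds hold for all iterates, so they cover every stopping rule.

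\medskip\noindent{\bf The Ackermann Hierarchy.} Let $A_0(n)=n+1$ and $A_{d+1}(n)=A_d^{(n)}(n)$, where the superscript denotes $n$-fold composition. For $n\ge2$, the value $A_d(n)$ increases in both $d$ and $n$, and
\begin{equation}\label{eq:ack}
A_{d+1}(n)\ge A_d(A_d(n)),\qquad A_d(n)\ge2^dn,\qquad A_3(n)\ge16^n.
\end{equation}

\section{Failure at Every Support Size}\label{sec:lower}
We first reduce the task to building bad supports, without regard to how the algorithm reaches them. Let $q(x)=\frac12(x-\xb)^TH(x-\xb)$ be a noiseless problem.

\begin{definition}[Trap]\label{def:trap}
Fix $s\ge3$, $\ell\in[s,2s]$ and a variant of Algorithm~\ref{alg}. Let $S$ be a set of $s-2$ coordinates disjoint from $\supp(\xb)$. Apply the algorithm to $q$ with support size $s-2$, starting from the minimizer of $q$ over $\R^S$. We call $S$ a \emph{trap} if, for every tie-breaking:
\begin{enumerate}
\item every iterate, including the first, has support exactly $S$;
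\item the gradient at every iterate has at least $\ell$ non-zero entries;
\item in the variant without refitting, $\ip{\nabla q(0)}{\beta^t-\tilde\theta^t}=0$ for all $t$.
\end{enumerate}
\end{definition}

With two extra non-zeros in the target, one problem can send the run at each level $s$ from the origin to a trap chosen for that level.

\begin{lemma}\label{lem:steer}
Let $H$ have spectrum in $[1/\lambda,\lambda]$ and put $B=1000\max(1,\lambda\|\xb\|)$. For each $s$ in a finite set of integers $s\ge3$, let $S_s$ be a set of $s-2$ coordinates disjoint from $\supp(\xb)$. There is a noiseless problem on a larger set of coordinates, with condition number at most $1.01\lambda^2$, for which the following hold.
\begin{enumerate}
\item Its target $\tb$ extends $\xb$, has exactly two more non-zeros, and satisfies $\|\tb\|\le2B^2$.
\item Consider a run at level $s$ whose $\ell$ and variant make $S_s$ a trap. All its iterates vanish on $\supp(\xb)$. Moreover, all selected gradient entries are non-zero, and $\|\theta^t\|_0=s$ for $t\ge2$.
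\end{enumerate}
\end{lemma}

We build traps by prescribing a few points and their gradients. A Hessian that fits such data is supplied by the block form of the symmetric rank-one formula from quasi-Newton methods.

\begin{lemma}\label{lem:interp}
Let $V,Y$ be matrices of the same size and let $\lambda>1$. Suppose that $Y^TV$ is symmetric and $V^TV+Y^TY\preceq(\lambda+1/\lambda)Y^TV$. Then $HV=Y$ for some symmetric $H$ with spectrum in $[1/\lambda,\lambda]$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:lower}. They already give a failure at a moderate condition number.

\begin{theorem}\label{thm:fifty}
For every $s\ge4$ there is a noiseless problem with $\|\tb\|_0=4$ and condition number at most $50$ on which every iterate of SP, run with support size $s$, misses two coordinates of $S^*$.
\end{theorem}
\begin{proof}
A \emph{block} is a set of new coordinates, and its \emph{flat vector} is the unit vector with equal positive entries on it. Let $\sigma,\tau,a,b$ be the flat vectors of blocks of sizes $s-2$, $s-1$, $1$, $1$. Put
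\[
\xb=3a+3b,\qquad \theta=2\sigma,\quad g=-3\tau-2a,\qquad \beta=\sigma+\tau,\quad h=-b.
\]
For $V=[\beta-\xb,\ \theta-\beta]$ and $Y=[h,\ g-h]$ we have $Y^TV=3I$ and
\[
V^TV+Y^TY=\begin{pmatrix}21&-1\\-1&16\end{pmatrix}\preceq\Big(7+\frac17\Big)3I.
\]
Lemma~\ref{lem:interp} gives $H$ with $\lambda=7$ such that $\nabla q(\theta)=g$ and $\nabla q(\beta)=h$. So $\theta$ minimizes $q$ on $S=\supp(\sigma)$. From $\theta$, SP selects the $s$ non-zero entries of $g$. The minimizer on the enlarged support is $\beta$, because $h$ vanishes there. The entries of $\sigma$ exceed those of $\tau$, so pruning returns to $S$ and refitting returns to $\theta$. Thus $S$ is a trap, and Lemma~\ref{lem:steer} applies.
\end{proof}

In this example the true coordinate $a$ is selected in every iteration. The many false coordinates selected with it drive its fitted coefficient to zero, and are then discarded as well.

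\subsection{One Problem for All Support Sizes}
A direct sum of such traps would use new true coordinates for each $s$. To avoid this, we place the traps at the leaves of a shallow tree and the true coordinates at its root. The path to the trap for level $s$ must fit inside a support of size $s$. This limits the degrees along the path, but the tree can still be very large.

\begin{lemma}\label{lem:tree}
Let $d\ge3$ and $s_0\ge64$. There is a finite rooted tree whose internal nodes have depth at most $2d$, and whose leaves have distinct integer labels that include $s_0,\dots,A_d(s_0)$, such that the ancestors of each leaf $s$ have at most $(s-3)/2$ children in total.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following holds for all integers $d\ge3$, $s_0\ge64$ and $s^*\ge4$. There is a noiseless problem with $\|\tb\|_0=s^*$ and condition number at most $Cd^2$ on which every run, at every level $s\in[s_0,A_d(s_0)]$, satisfies
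\[
|\supp(\theta^t)\cap S^*|\le2\qquad\text{and}\qquad\|\theta^t-\tb\|\ge\frac{\|\tb\|}{Cd^2}\qquad\text{for all }t.
\]
\end{theorem}
\begin{proof}(Sketch)
Each internal node owns two blocks. Each of its children corresponds to a row of a Hadamard matrix, and hence to one half of each block. The trap for $s$ contains the halves that lead to leaf $s$. The indicator of a half is a multiple of the flat vector plus the child's Hadamard vector. The Hessian couples that Hadamard vector to the child's own flat vectors. Since the Hadamard vectors are orthogonal, the Hessian is a direct sum of matrices of size at most six, and the number of children has no effect on its spectrum. Each step down the tree uses a share of order $1/d$ of the loss, which gives eigenvalues between $\Omega(1/d)$ and $O(d)$. Appendix~\ref{app:lower} has the full proof.
\end{proof}

\section{Convergence at Some Support Size}\label{sec:upper}
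We now show that one problem cannot defeat many more support sizes than this. Scaling $f$ does not change a run, so we normalize $\alpha=1$ and $L=\kappa$. Remove the noise by setting
\[
f_0(\theta)=f(\theta)-f(\tb)-\ip{\nabla f(\tb)}{\theta-\tb}.
\]
Let $b(Z)$ be the minimizer of $f_0$ over $\R^Z$, and let $m(Z)=f_0(b(Z))$. The key lemma finds a level $s$ and a much smaller set $W$ such that every support of size at most $3s$ is almost as good as its intersection with $W$.

\begin{lemma}\label{lem:core}
Let $s^*\ge2$ and $\eta=1/30$. Let $f$ satisfy RSC/RSS with parameters $(1,\kappa)$ at level $K=A_{\lceil75\sqrt\kappa\rceil}(s^*)$. There are an integer $s\in[2s^*,K/4]$ and sets $S^*\subseteq W\subseteq W'$ such that:
\begin{enumerate}
\item[(a)] $|W'|\le\eta^2s/(2\kappa^2)$;
\item[(b)] whenever $|Z|\le3s$, the quantity $r(Z)=\|\nabla f_0(b(Z))_W\|$ satisfies
\[
m(Z\cap W)\le m(Z)+\frac{\eta^2r(Z)^2}{2\kappa};
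\]
\item[(c)] if $f$ is quadratic with Hessian $H$, then $\|(Hx)_W\|\le\eta\|x\|$ for every $3s$-sparse $x$ that vanishes on $W'$.
\end{enumerate}
\end{lemma}
The proof, in Appendix~\ref{app:upper}, approximates $b(Z)$ by $O(\sqrt\kappa)$ accelerated steps and spends two levels of the hierarchy on each step. Taking the first half of the steps on the dual problem avoids a factor $\log\kappa$ in the level.

\begin{theorem}\label{thm:upper}
Let $\tb$ be any $s^*$-sparse vector, with $s^*\ge2$. Let $f$ satisfy RSC/RSS with parameters $(\alpha,L)$ at level $K=A_{\lceil75\sqrt\kappa\rceil}(s^*)$. There is a level $s\le K$ at which every run with refitting satisfies, for all $t\ge1$,
\[
\|\theta^{t+1}-\tb\|\le3\sqrt\kappa\,e^{-(t-1)/(8\kappa)}\|\tb\|+\frac{230\,\kappa\sqrt s\,\|\nabla f(\tb)\|_\infty}{\alpha}.
\]
If $f$ is quadratic, the same holds for every run at level $s$ without refitting.
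\end{theorem}
\begin{proof}(Sketch)
Take $s$ from Lemma~\ref{lem:core}. Since $|W|\ll s$, pruning removes almost nothing from $W$. By part (b), it then costs a small multiple of $r(Z^t)^2/\kappa$. For the same reason, the next expansion captures almost all of the gradient on $W$, and gains a larger multiple of $r(Z^t)^2/\kappa$. Strong convexity gives $r(Z^t)^2\ge2m(Z^t)$, so $m(Z^t)$ contracts. Appendix~\ref{app:upper} has the full proof.
\end{proof}

\begin{corollary}
Fix SP or CoSaMP, with any tie-breaking rule. Let $K(\kappa,s^*)$ be the least $K$ such that every noiseless problem with an $s^*$-sparse target and condition number at most $\kappa$ is solved exactly at some support size $s\le K$. Then \eqref{eq:main} holds for all $s^*\ge64$ and $\kappa\ge9C$, with $c=C^{-1/2}$.
\end{corollary}
\begin{proof}
Recovery is impossible for $s<s^*$. Theorem~\ref{thm:lower} with $s_0=s^*$ and $d=\lfloor c\sqrt\kappa\rfloor$ excludes the other sizes up to $A_d(s^*)$. For the upper bound, apply Theorem~\ref{thm:upper} with $\nabla f(\tb)=0$. The iterates lie in a finite set, so convergence implies exact recovery.
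\end{proof}

\section{High Dimensional Statistical Estimation}\label{sec:stat}
Consider $n$ independent samples with $X_i\sim\mathcal N(0,\Sigma)$ in $\R^{p_n}$ and $Y_i=\ip{\tb}{X_i}+\xi_i$, where $\xi_i\sim\mathcal N(0,\rho^2)$ is independent of $X_i$. The loss is $\frac1{2n}\|Y-X\theta\|^2$. Write $\kappa(\Sigma)$ for the condition number of $\Sigma$, and normalize $\lambda_{\max}(\Sigma)=1$.

\begin{theorem}\label{thm:stat}
Fix $d,s_0,s^*$ as in Theorem~\ref{thm:lower} and $\rho\ge0$. Let $p_n\to\infty$ with $\log p_n=o(n)$. There are a fixed $s^*$-sparse $\tb$, padded with zeros, and covariances with $\kappa(\Sigma)\le Cd^2$ such that, with probability tending to one, the conclusion of Theorem~\ref{thm:lower} holds simultaneously for all runs at all levels $s\in[s_0,A_d(s_0)]$.
\end{theorem}
The proof is in Appendix~\ref{app:stat}. With $s_0=s^*$, no rule for choosing $s\le A_d(s^*)$ and a stopping time from the data makes either algorithm consistent. On the same data IHT is consistent with $s=O(d^4s^*)$ \cite[Section 4]{JTK}.

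In the other direction, let $\kappa=4\kappa(\Sigma)$ and $K=A_{\lceil75\sqrt\kappa\rceil}(s^*)$. Suppose that $n$ exceeds a large constant times $K\log p_n$. Standard Gaussian bounds give, with high probability, RSC/RSS at level $K$ with parameters $(\lambda_{\min}(\Sigma)/2,\,2)$, and $\|\nabla f(\tb)\|_\infty=O(\rho\sqrt{\log p_n/n})$. By Theorem~\ref{thm:upper}, at some $s\le K$ both algorithms then reach error
\[
O\left(\frac{\kappa(\Sigma)}{\lambda_{\min}(\Sigma)}\,\rho\sqrt{\frac{s\log p_n}{n}}\right).
\]

\section{Discussion and Conclusions}\label{sec:conc}
Enlarging the support does rescue CoSaMP and SP at every condition number, in the sense that a successful size exists and is bounded independently of the dimension. That size must depend on the instance, and in the worst case it lies at level $\Theta(\sqrt\kappa)$ of the Ackermann hierarchy. Hence the polynomial guarantee stated in \cite{JTK} for small expansions cannot be extended to $\ell\in[s,2s]$.

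These are worst-case results, and they do not predict behaviour on typical data. The constant in Theorem~\ref{thm:lower} is large and we have not optimized it. It remains open to find the exact condition number, at most $50$, above which no fixed ratio $s/s^*$ is safe for SP. We also do not know whether Theorem~\ref{thm:upper} holds for non-quadratic losses without refitting.

\appendix
\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
We use the following \emph{stability principle}. A strictly convex quadratic $F$ determines finitely many vectors: its minimizers over coordinate subspaces, the coordinate projections of these minimizers, and the gradients at all of these points. Each vector depends continuously on the coefficients of $F$. For all $F'$ close enough to $F$, non-zero entries of these vectors therefore stay non-zero, and strict inequalities between magnitudes of entries persist. In particular, a set of $j$ largest entries for $F'$ is also a set of $j$ largest entries of the corresponding vector for $F$.

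\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Let $N$ be the largest given level and let $z=\nabla q(0)=-H\xb$. Add coordinates $y_1,y_2,c_1,\dots,c_{2N}$ and define
\[
F_0(x,y,c)=q(x)+\frac12\Big(B-y_2-\frac{\ip zx}{B}\Big)^2+\frac12\Big(B^2-y_1+\frac{y_2}B\Big)^2+\frac12\|c\|^2.
\]
Its Hessian is $J^T\diag(H,I)J$ with $\|J-I\|\le\max(1,\|z\|)/B\le10^{-3}$. Its condition number is therefore strictly below $1.01\lambda^2$.

The \emph{lift} of $x$ is the point $(x,y,0)$ with $y_2=B-\ip zx/B$ and $y_1=B^2+y_2/B$. At the lift, $F_0$ equals $q(x)$ and has gradient $(\nabla q(x),0,0)$. The minimizer $\tb$ of $F_0$ is the lift of $\xb$. Its $y_2$ entry $\bar y_2=B+\xb^TH\xb/B$ lies in $[B,2B]$, and part 1 follows.

\medskip\noindent{\bf Traps lift to $F_0$.} The minimizer of $F_0$ on a support containing $y_1,y_2$ is the lift of the minimizer $\beta$ of $q$ on the $x$-coordinates of that support. Such a $\beta$ satisfies $-\ip z\beta=\beta^TH\beta\le\xb^TH\xb$. So $\|\beta\|\le\lambda\|\xb\|<B$, while both $y$ entries of the lift are at least $B$. Hence $P_s$ keeps $y_1,y_2$ and acts as $P_{s-2}$ on $\beta$. The next iterate is again a lift; without refitting this uses condition 3 of Definition~\ref{def:trap}. By condition 2, the expansion step selects only non-zero entries of $\nabla q$. Thus, if $S_s$ is a trap, the algorithm on $F_0$ started from the lifted minimizer on $S_s$ always has support $S_s\cup\{y_1,y_2\}$, for every tie-breaking.

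\medskip\noindent{\bf A perturbation that detects $s$.} For small $\delta>0$ let $\pi_s=\delta^{2s+1}\mathbf 1_{S_s}$ if $s$ is one of the given levels, and $\pi_s=0$ otherwise. Put $w_i=\delta^{-2i}(\pi_{i+1}-\pi_i)$, so that $w_i=O(\delta)$ and $\sum_{i<s}\delta^{2i}w_i=\pi_s$. Define
\[
F_\delta=F_0-\Big(1-\frac{y_2}{\bar y_2}\Big)\sum_{i=1}^{2N}\delta^{2i}c_i+\sum_{i=1}^{2N}c_i\ip{w_i}x.
\]
Each added term is a product of two affine functions that vanish at $\tb$, and $F_\delta\to F_0$ as $\delta\to0$. For small $\delta$, therefore, $F_\delta$ is a noiseless problem with target $\tb$ and condition number at most $1.01\lambda^2$.

Consider a run on $F_\delta$ at level $s$. The non-zero entries of $\nabla F_\delta(0)$ are $-B^2$ at $y_1$ and $-\delta^{2i}$ at $c_i$. So $Z^1=\{y_1,c_1,\dots,c_{\ell-1}\}$. The Hessian on $Z^1$ is the identity. In both variants, the non-zero entries of $\theta^2$ are thus $y_1=B^2$ and $c_i=\delta^{2i}$ for $i<s$. The non-zero entries of $\nabla F_\delta(\theta^2)$ are
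\[
-B+O(\delta)\ \text{ at }y_2,\qquad-\delta^{2i}\ \text{ at }c_i\text{ for }i\ge s,\qquad\delta^{2s+1}\ \text{ on }S_s.
\]
The $s$ largest are those at $y_2$, $c_s$ and $S_s$. Hence $Z^2=S_s\cup\{y_1,y_2,c_1,\dots,c_\ell\}$.

The minimizer of $F_0$ on $Z^2$ is the lifted minimizer of $q$ on $S_s$, which has exactly $s$ non-zeros. By the stability principle and induction, each later pruning and expansion on $F_\delta$ is a valid one on $F_0$, and the entries it chooses are non-zero. All later iterates therefore have support $S_s\cup\{y_1,y_2\}$. Only finitely many conditions were imposed on $\delta$, so one value serves all runs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $E=Y-V/\lambda$ and $P=E^TV$, which is symmetric. The hypothesis is equivalent to $E^TE\preceq(\lambda-1/\lambda)P$. It follows that $P\succeq0$, that $\ker P\subseteq\ker E$, and that $0\preceq EP^+E^T\preceq(\lambda-1/\lambda)I$, where $P^+$ is the pseudoinverse. Take $H=I/\lambda+EP^+E^T$. Then $HV=V/\lambda+EP^+P=Y$.
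\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $\mathcal T_0(j)$ be a single leaf numbered $j$. Let $\mathcal T_{k+1}(j)$ be a root with the $j$ subtrees $\mathcal T_k(A_k^{(i)}(j))$, $0\le i<j$. By induction, the leaves of $\mathcal T_k(j)$ have depth $k$ and are numbered $j,\dots,A_k(j)-1$. Each ancestor of leaf $i$ has at most $i$ children.

Put $j_1=\lfloor\sqrt{s_0}\rfloor\ge8$ and $j_{k+1}=A_k(j_k)$, so that $j_k\ge8k$. Take a path of $d$ nodes starting at the root, and attach $\mathcal T_k(j_k)$ as a child of the $k$-th node. Finally give each leaf $i$ new children labelled $i^2,\dots,i^2+2i$.

The internal nodes have depth at most $2d$. The labels fill the interval $[j_1^2,j_{d+1}^2)$. This contains $[s_0,A_d(s_0)]$, because $j_d\ge j_3=2j_14^{j_1}>s_0$. If label $s$ lies below leaf $i$ of $\mathcal T_k(j_k)$, then $i\ge8k$. Its ancestors have at most
\[
2k+ki+2i+1\le\frac{i(i+2)}8+2i+1\le\frac{i^2-3}2\le\frac{s-3}2
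\]
children in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the tree of Lemma~\ref{lem:tree} and put $D=2d$.

\medskip\noindent{\bf Coordinates.} Let $a,b$ be the flat vectors of blocks of sizes $1$ and $s^*-3$, and let $\xb=a+b$.

For each internal node $v$, let $n_v$ be the least power of two that exceeds its number of children. Create two blocks of size $n_v$, and let $O_v$ be the two-column matrix of their flat vectors. Give each child $w$ of $v$ its own non-constant row of the Sylvester--Hadamard matrix of order $n_v$, scaled to unit length. Let $Q_w$ be the two-column matrix whose $i$-th column is this row placed on the $i$-th block of $v$. The $i$-th column of $O_v+Q_w$ equals $2/\sqrt{n_v}$ on one half of that block and vanishes elsewhere. The $i$-th column of $Q_w-O_v$ equals $-2/\sqrt{n_v}$ on the other half and vanishes elsewhere.

For each leaf $s$, let $N_s$ be the sum of $n_v$ over its ancestors. Lemma~\ref{lem:tree} gives $N_s\le s-3$. Create four blocks with flat vectors $\sigma_s,\tau_s,\phi_s,\psi_s$, of sizes $s-2-N_s$, $\lceil s/2\rceil$, $2s$ and $2s$ respectively. All the flat vectors and all columns of the matrices $Q_w$ together form an orthonormal system.

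\medskip\noindent{\bf The Hessian.} For $0\le j\le D$ put
\[
X_j=\begin{pmatrix}12&12\\4&4\end{pmatrix}-\Big(1+\frac jD\Big)I.
\]
The entries of $X_j$ lie in $[2,12]$. To each node we assign a subspace with an orthonormal basis, and two matrices $V,Y$ written in that basis.
\begin{itemize}
\item The root $v$ has basis $(a,b,O_v)$ and
\[
V=\begin{pmatrix}-1&-1\\-1&-1\\\multicolumn{2}{c}{X_0}\end{pmatrix},\qquad
Y=\begin{pmatrix}-12&0\\0&-4\\\multicolumn{2}{c}{-I}\end{pmatrix},\qquad Y^TV=I.
\]
\item An internal node $v$ of depth $j\ge1$ has basis $(Q_v,O_v)$ and
\[
V=\begin{pmatrix}X_{j-1}\\X_j\end{pmatrix},\qquad Y=\begin{pmatrix}I\\-I\end{pmatrix},\qquad Y^TV=\frac1DI.
\]
\item A leaf $s$ whose parent has depth $k$ has basis $(Q_s,\sigma_s,\tau_s,\phi_s,\psi_s)$. With $\mu=1+k/D\le2$,
\[
V=\begin{pmatrix}12-\mu&12&0\\4&4-\mu&0\\1&8&0\\0&1&1\\0&0&0\\0&0&0\end{pmatrix},\quad
Y=\begin{pmatrix}1&0&0\\0&1&0\\0&0&-8\\-8&0&64\\-1&0&0\\0&0&130\end{pmatrix},\quad
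Y^TV=\begin{pmatrix}12-\mu&4&-8\\4&4-\mu&0\\-8&0&64\end{pmatrix}.
\]
\end{itemize}
The last matrix dominates its value at $\mu=2$, whose leading principal minors are $10$, $4$ and $128$. So in every case $Y^TV$ is symmetric with least eigenvalue $\Omega(1/d)$, while $V$ and $Y$ have bounded norms. Lemma~\ref{lem:interp} applies with a common $\lambda=O(d)$. The subspaces are mutually orthogonal. Let $H$ act on each by the matrix from Lemma~\ref{lem:interp}, and as the identity on the orthogonal complement of their sum. The spectrum of $H$ lies in $[1/\lambda,\lambda]$.

\medskip\noindent{\bf Two points for each leaf.} Fix a leaf $s$, with path $v_0,\dots,v_k,v_{k+1}=s$ from the root. Drop the subscript $s$ from its flat vectors. Define
\begin{align*}
[\theta,\ \beta]&=\sum_{j=0}^k(O_{v_j}+Q_{v_{j+1}})X_j+[\sigma,\ 8\sigma+\tau],\\
[g,\ h]&=\sum_{j=0}^k(Q_{v_{j+1}}-O_{v_j})-[12a+8\tau+\phi,\ 4b].
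\end{align*}
In the subspace of each node on the path, $[\theta-\xb,\beta-\xb]$ and $[g,h]$ are the first two columns of $V$ and of $Y$. They have no other components. Using also the third columns at the leaf, we get
\[
\nabla q(\theta)=g,\qquad\nabla q(\beta)=h,\qquad\nabla q(\beta-\tau)=h+8\sigma-64\tau-130\psi.
\]
Let $S_s=\supp(\theta)$. It has $N_s+(s-2-N_s)=s-2$ elements and avoids $\supp(\xb)$. Also $\supp(\beta)=S_s\cup\supp(\tau)$, and the sets $S_s$, $\supp(g)$, $\supp(h)$ are pairwise disjoint. In particular $\theta$ minimizes $q$ over $\R^{S_s}$.

\medskip\noindent{\bf The set $S_s$ is a trap.} Let $\ell\in[s,2s]$. The vector $g$ has $2s$ entries of magnitude $1/\sqrt{2s}$ on $\supp(\phi)$. Its other non-zero entries are larger, and there are $1+N_s/2+\lceil s/2\rceil\le s$ of them. So the set $T$ selected at $\theta$ satisfies $\supp(\tau)\subseteq T\subseteq\supp(g)$. Since $\beta$ is supported on $S_s\cup T$ and $h$ vanishes there, $\beta$ is the minimizer on $S_s\cup T$. Its entries are at least $4/\sqrt s$ on $S_s$ and at most $\sqrt{2/s}$ elsewhere. Pruning therefore gives $\beta-\tau$, whose support is $S_s$. With refitting, the next iterate is $\theta$.

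Without refitting, the next iterate is $\beta-\tau$. Its gradient has $2s$ entries of magnitude $130/\sqrt{2s}$ on $\supp(\psi)$. On $\supp(g)$ its entries have magnitude at most $64\sqrt{2/s}=128/\sqrt{2s}$. So the next selected set avoids $\supp(g)$. The next minimizer is then $\theta$, which pruning leaves unchanged. The discarded vectors $\tau$ and $0$ are orthogonal to $\nabla q(0)=-H\xb$, which lies in the subspace of the root. Thus $S_s$ is a trap for both variants and every $\ell\in[s,2s]$.

Now apply Lemma~\ref{lem:steer}, in which $B=O(d)$. The target has $s^*$ non-zeros and norm $O(d^2)$. All iterates vanish on $\supp(\xb)$, so their error is at least $\|\xb\|=\sqrt2$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
We use three standard facts about a convex, $\Lambda$-smooth function $\varphi$ on a Euclidean space \cite{Nes}. First, the map $x\mapsto x-\nabla\varphi(x)/\Lambda$ is non-expansive. Second,
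\begin{equation}\label{eq:coco}
\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le2\Lambda\big(\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}\big).
\end{equation}
Third, there are universal coefficients $\gamma_j\in[0,1]$ for which the accelerated method
\[
y_1=x_0,\qquad x_j=y_j-\nabla\varphi(y_j)/\Lambda,\qquad y_{j+1}=x_j+\gamma_j(x_j-x_{j-1})
\]
satisfies, for every minimizer $x^*$ \cite[Theorem 4.4]{BT},
\begin{equation}\label{eq:agd}
\varphi(x_k)-\varphi(x^*)\le2\Lambda\|x_0-x^*\|^2/k^2.
\end{equation}

For $\Omega\supseteq S^*$ with $|\Omega|\le K$, define two maps on $\R^\Omega$:
\[
G_\Omega(v)=\nabla f_0(v)_\Omega,\qquad M_\Omega(v)=\arg\max_{x\in\R^\Omega}\big(\ip vx-f_0(x)\big).
\]
They are inverse to each other, with $G_\Omega(\tb)=0$. The map $G_\Omega$ is $\kappa$-Lipschitz. The map $M_\Omega$ is $1$-Lipschitz and is the gradient of the convex conjugate of $f_0$ on $\R^\Omega$. We first show that, on a given finite set of inputs, both maps can be made almost independent of $\Omega$.

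\begin{lemma}\label{lem:step}
Let $n,a\ge2$ be integers with $A_{a+2}(n)\le K$. Let $U\supseteq S^*$ have $|U|\le n$, and let $\mathcal V\subseteq\R^U$ have $|\mathcal V|\le2^n$. There are $U'\supseteq U$ and $n'\ge n$, with $|U'|\le n'$ and $A_a(n')\le A_{a+2}(n)$, such that
\[
\|G_\Omega(v)-G_{U'}(v)\|\le2^{-n}\kappa\|v-\tb\|,\qquad\|M_\Omega(v)-M_{U'}(v)\|\le2^{-n}\|v\|
\]
for all $v\in\mathcal V$ and all $\Omega\supseteq U'$ with $|\Omega|\le A_a(n')$.
\end{lemma}
\begin{proof}
For $\Omega\supseteq U$ with $|\Omega|\le K$, let $\Psi_v(\Omega)=\max_{x\in\R^\Omega}(\ip v{x-\tb}-f_0(x))$. It lies in $[0,\|v\|^2/2]$. If $U\subseteq\Omega'\subseteq\Omega$, strong convexity gives
\[
\Psi_v(\Omega)-\Psi_v(\Omega')\ge\tfrac12\|M_\Omega(v)-M_{\Omega'}(v)\|^2.
\]
Also $\|G_\Omega(v)\|^2-\|G_{\Omega'}(v)\|^2=\|G_\Omega(v)-G_{\Omega'}(v)\|^2$. Define
\[
\mathcal E(\Omega)=\sum_{v\in\mathcal V}\left(\frac{\|G_\Omega(v)\|^2}{\kappa^2\|v-\tb\|^2}+\frac{2\Psi_v(\Omega)}{\|v\|^2}\right)\in[0,2^{n+1}].
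\]
We omit any fraction with zero denominator, as the corresponding claim is trivial. Each fraction is non-decreasing in $\Omega$.

Put $U_0=U$ and $n_i=A_a^{(i)}(n)$. By \eqref{eq:ack}, for $i\le16^n$,
\[
n_i\le A_{a+1}(16^n)\le A_{a+1}(A_{a+1}(n))\le A_{a+2}(n)\le K.
\]
If some $\Omega\supseteq U_i$ with $|\Omega|\le n_{i+1}$ has $\mathcal E(\Omega)>\mathcal E(U_i)+4^{-n}$, set $U_{i+1}=\Omega$ and continue. This stops at some $i<2^{n+1}4^n\le16^n$. Take $U'=U_i$ and $n'=n_i$. For every $\Omega$ in the statement, each fraction increases by at most $4^{-n}$ from $U'$ to $\Omega$. This gives both inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Put $k=\lceil16\sqrt\kappa\rceil$ and $N=2k+1$.

\medskip\noindent{\bf A recursion.} Given a set $Z$ and sets $S^*\subseteq\Omega_1\subseteq\dots\subseteq\Omega_N$, start from $x_0=y_1=0$ and let
\begin{equation}\label{eq:rec}
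x_j=\begin{cases}
y_j-M_{\Omega_j}(y_j)_{Z^c},&1\le j\le k,\\
M_{\Omega_j}(y_j)_Z,&j=k+1,\\
y_j-G_{\Omega_j}(y_j)_Z/\kappa,&k+2\le j\le N,
\end{cases}
\qquad y_{j+1}=x_j+\gamma'_j(x_j-x_{j-1}).
\end{equation}
Here $\gamma'_j=\gamma_j$ for $j<k$, $\gamma'_k=\gamma'_{k+1}=0$, and $\gamma'_j=\gamma_{j-k-1}$ for $j\ge k+2$. The vectors $x_j,y_{j+1}$ lie in $\R^{\Omega_j}$, and depend on $Z$ only through $Z\cap\Omega_j$. The final vector $x_N$ is supported on $Z\cap\Omega_N$.

\medskip\noindent{\bf The sets.} Let $a_j=2(N+1-j)+2$ for $0\le j\le N+1$. Put $W_0=S^*$ and $n_0=A_{a_0}(s^*)\ge2^{2N+5}$. Since $a_0+1=4k+7\le75\sqrt\kappa$, \eqref{eq:ack} gives $A_{a_0}(n_0)\le K$.

Suppose that $W_0,\dots,W_j$ have been chosen, with $|W_j|\le n_j$. If $j<N$, let $\mathcal V_j$ be the set of values of $y_{j+1}$ over all $Z$, when $\Omega_i=W_i$ for $1\le i\le j$. If $j=N$, let $\mathcal V_N=\{\tb+e_i:i\in W_N\}$, where $e_i$ is a coordinate vector. In both cases $|\mathcal V_j|\le2^{n_j}$. Apply Lemma~\ref{lem:step} to $W_j,n_j,\mathcal V_j$ with $a=a_{j+1}$, and call the result $W_{j+1},n_{j+1}$. The numbers $A_{a_j}(n_j)$ are non-increasing in $j$, so every application is valid.

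Set $W=W_N$, $W'=W_{N+1}$, $n=n_{N+1}$ and $s=n^2$. Then $s\ge2s^*$, and
\[
4s\le n2^n=A_{a_{N+1}}(n_{N+1})\le A_{a_j}(n_j)\le K\qquad\text{for all }j.
\]
So the estimates from step $j$ hold for every $\Omega\supseteq W_{j+1}$ of size at most $4s$.

Part (a) holds because $|W'|\le n$ and $n\ge n_0\ge1800\kappa^2$. For part (c), let $I=\supp(x)$ and use step $N$ with $\Omega=W'\cup I$. It gives $\|(He_i)_I\|\le2^{-n_N}\kappa$ for $i\in W$. The $W\times I$ submatrix of $H$ thus has Frobenius norm at most $\sqrt{n_N}\,2^{-n_N}\kappa\le\eta$.

\medskip\noindent{\bf Part (b): the exact recursion.} Fix $Z$ with $|Z|\le3s$. Put $\Omega=W\cup Z$, $b=b(Z)$, $r=r(Z)$ and $v^*=G_\Omega(b)$. Then $v^*$ is supported on $W\setminus Z$ and $\|v^*\|=r$. Also $\|b-\tb\|=\|M_\Omega(v^*)-M_\Omega(0)\|\le r$.

Let $x_j,y_j$ follow \eqref{eq:rec} with every $\Omega_j=\Omega$. Let $\varphi$ be the conjugate of $f_0$ on $\R^\Omega$, which is $1$-smooth. Since $\nabla\varphi(v^*)=b$ is orthogonal to $\R^{\Omega\setminus Z}$, the point $v^*$ minimizes $\varphi$ on that subspace. The first $k$ steps are the accelerated method for this problem. By \eqref{eq:coco} on $\R^\Omega$ and \eqref{eq:agd},
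\[
\|x_{k+1}-b\|^2\le\|M_\Omega(x_k)-b\|^2\le2\big(\varphi(x_k)-\varphi(v^*)\big)\le4r^2/k^2.
\]
The last $k$ steps are the accelerated method for $f_0$ on $\R^Z$, started at $x_{k+1}$. Hence
\begin{equation}\label{eq:exact}
f_0(x_N)-m(Z)\le\frac{8\kappa r^2}{k^4}\le\frac{\eta^2r^2}{8\kappa}.
\end{equation}
In either phase, a step at most triples the largest distance so far from the minimizer, which is $v^*$ or $b$. So $\|y_j\|\le4^Nr$ for $j\le k+1$, and $\|y_j-\tb\|\le4^Nr$ for $k+2\le j\le N$.

\medskip\noindent{\bf Part (b): the truncated recursion.} Let $\hat x_j,\hat y_j$ follow \eqref{eq:rec} with $\Omega_j=W_j$. Put $\Delta_j=\max_{i\le j}\|\hat x_i-x_i\|$ and $\epsilon=2^{-n_0}$. Then $\|\hat y_j-y_j\|\le3\Delta_{j-1}$. Each map $y_j\mapsto x_j$ of the exact recursion is non-expansive. Since $\hat y_j\in\mathcal V_{j-1}$, the exact and truncated maps differ at $\hat y_j$ by at most $\epsilon(4^Nr+3\Delta_{j-1})$. Therefore $\Delta_j\le4\Delta_{j-1}+4^N\epsilon r$, and
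\[
\Delta_N\le16^N\epsilon r\le\frac{\eta r}{2\kappa},
\]
where we used $n_0\ge5N$ and $2^N\ge60\kappa$. Smoothness on $\R^Z$, followed by \eqref{eq:coco} and \eqref{eq:exact}, gives
\begin{align*}
f_0(\hat x_N)-m(Z)&\le f_0(x_N)-m(Z)+\frac{\|\nabla f_0(x_N)_Z\|^2}{2\kappa}+\kappa\Delta_N^2\\
&\le2\big(f_0(x_N)-m(Z)\big)+\kappa\Delta_N^2\le\frac{\eta^2r^2}{2\kappa}.
\end{align*}
As $\hat x_N$ is supported on $Z\cap W$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Normalize $\alpha=1$ and take $s,W,W'$ from Lemma~\ref{lem:core}. Every use of RSC/RSS below involves at most $4s\le K$ coordinates. Put $\zeta=\sqrt{3s}\,\|\nabla f(\tb)\|_\infty$. On any support of size at most $3s$, the minimizers of $f$ and $f_0$ are within distance $\zeta$ of each other.

Fix $t$ and write $Z=Z^t$, $\beta=\beta^t$, $b=b(Z)$, $m=m(Z)$, $h=\nabla f_0(b)$ and $r=\|h_W\|$. Note that $h_Z=0$ and $S^*\subseteq W$. Strong convexity and \eqref{eq:coco} on $\R^{Z\cup W}$ give
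\begin{gather}
\|b-\tb\|^2\le2m\le r^2\le2\kappa m,\label{eq:basic}\\
\|(\nabla f_0(x)-h)_W\|^2\le2\kappa\,(f_0(x)-m)\qquad\text{for all }x\in\R^Z.\label{eq:grad}
\end{gather}
Put $R=r+\zeta$ and $u=\eta r+2\kappa\zeta$. Then $\|\beta-\tb\|\le R$.

\medskip\noindent{\bf Pruning.} Let $S=\supp(P_s(\beta))$. Split $Z\setminus S$ into $J=(Z\setminus S)\cap W'$ and $J'=(Z\setminus S)\setminus W'$. If a non-zero entry is discarded, then $S$ contains at least $s/2$ coordinates outside $S^*$. So every discarded entry has square at most $2R^2/s$. By Lemma~\ref{lem:core}(a),
\[
\|\beta_J\|\le\eta R/\kappa,\qquad\text{and hence}\qquad\kappa\|b_J\|\le\eta R+\kappa\zeta\le u.
\]
Smoothness gives $m(Z\setminus J)\le f_0(b-b_J)\le m+u^2/(2\kappa)$. Then \eqref{eq:grad} gives $r(Z\setminus J)\le r+u$. Since $(Z\setminus J)\cap W\subseteq S$, Lemma~\ref{lem:core}(b) applied to $Z\setminus J$ yields
\[
m(S)\le m+\frac{u^2+\eta^2(r+u)^2}{2\kappa}\le m+\frac{5u^2}{2\kappa}.
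\]
Let $x=\theta^{t+1}$ with refitting, and $x=b(S)$ without. In both cases $\supp(x)\subseteq\supp(\theta^{t+1})$ and $f_0(x)\le m(S)+\kappa\zeta^2/2$. With \eqref{eq:grad} we obtain
\begin{equation}\label{eq:x}
f_0(x)\le m+\frac{9u^2}{2\kappa},\qquad\|(\nabla f_0(x)-h)_W\|\le3u.
\end{equation}
With refitting, strong convexity gives $\|x-b\|\le3u/\sqrt\kappa$. Without it, $\|P_s(\beta)-\tb\|\le2\|\beta-\tb\|\le2\|b-\tb\|+2\zeta$. In both cases
\begin{equation}\label{eq:dist}
\|\theta^{t+1}-\tb\|\le2\|b-\tb\|+3u/\sqrt\kappa.
\end{equation}

\medskip\noindent{\bf Expansion.} Let $g=\nabla f(\theta^{t+1})$ and $T=T^{t+1}$. We claim that $\|(g-h)_W\|\le4u$. With refitting this follows from \eqref{eq:x} and $\zeta\le u$. Without refitting $f$ is quadratic, and
\[
g-h=\nabla f(\tb)+H(\beta-b)-H\beta_J-H\beta_{J'}.
\]
On $W$ the four terms have norms at most $\zeta$, $\kappa\zeta$, $\eta R$ and $\eta R$. The last bound uses Lemma~\ref{lem:core}(c) and $\|\beta_{J'}\|\le R$. The sum is at most $2u$, which proves the claim.

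By \eqref{eq:basic} and \eqref{eq:dist}, $\|g_T\|\le\zeta+\kappa\|\theta^{t+1}-\tb\|\le\zeta+2\kappa r+3\sqrt\kappa\,u$. As $T$ holds the $\ell\ge s$ largest entries of $g$,
\[
\|g_{W\setminus T}\|\le\sqrt{|W|/s}\;\|g_T\|\le\frac\eta\kappa\|g_T\|\le3u.
\]
Hence $\|h_{W\setminus T}\|\le7u$. By \eqref{eq:x}, $\|\nabla f_0(x)_T\|\ge r-10u$, and so $\|\nabla f_0(x)_T\|^2\ge r^2/2-100u^2$. The vector $x-\nabla f_0(x)_T/\kappa$ is supported on $Z^{t+1}$. Therefore
\[
m(Z^{t+1})\le f_0(x)-\frac{\|\nabla f_0(x)_T\|^2}{2\kappa}\le m+\frac{109u^2-r^2/2}{2\kappa}.
\]

\medskip\noindent{\bf Contraction.} We have $109u^2\le218\eta^2r^2+872\kappa^2\zeta^2\le r^2/4+872\kappa^2\zeta^2$. Since $r^2\ge2m$,
\[
m(Z^{t+1})\le\Big(1-\frac1{4\kappa}\Big)m(Z^t)+436\kappa\zeta^2.
\]
Starting from $m(Z^1)\le f_0(0)\le\kappa\|\tb\|^2/2$, this gives
\[
2m(Z^t)\le\kappa e^{-(t-1)/(4\kappa)}\|\tb\|^2+3488\kappa^2\zeta^2.
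\]
Finally \eqref{eq:basic} and \eqref{eq:dist} give $\|\theta^{t+1}-\tb\|\le2.1\sqrt{2m(Z^t)}+6\sqrt\kappa\,\zeta$. The theorem follows because $\sqrt3\,(2.1\sqrt{3488}+6)<230$.
\end{proof}

\section{Proofs for Section~\ref{sec:stat}}\label{app:stat}
\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $F$ be the problem of Theorem~\ref{thm:lower}, in dimension $p$, with its Hessian $H$ scaled so that $\lambda_{\max}(H)=1$. Once $p_n\ge p$, take $\Sigma=\diag(H,I_{p_n-p})$. On the first $p$ coordinates, the coefficients of the empirical loss converge in probability to those of $F+\rho^2/2$. So the stability principle of Appendix~\ref{app:lower} applies on these coordinates with probability tending to one.

Let $\hat\theta$ be an empirical minimizer over a subset of the first $p$ coordinates, or a coordinate projection of one. The number of such points does not depend on $n$, and each satisfies $\|X\hat\theta-Y\|^2=O_P(n)$. Condition on $Y$ and the first $p$ columns of $X$. The gradient entries at $\hat\theta$ with index above $p$ are then centered Gaussians of variance $\|X\hat\theta-Y\|^2/n^2$. Their largest magnitude is $O_P(\sqrt{\log p_n/n})=o_P(1)$.

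By part 2 of Lemma~\ref{lem:steer}, the runs on $F$ at the stated levels select only non-zero gradient entries, and their iterates after the first have exactly $s$ non-zeros. These entries take finitely many values, so they are bounded away from zero. Induction on $t$ now shows that, with probability tending to one, no empirical run at these levels selects a coordinate above $p$, and each has the same sequence of supports as some run on $F$. Its iterates therefore vanish on $\supp(\xb)$, which gives both conclusions.
\end{proof}

\end{document}
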